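\documentclass[aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Idep}{I_{\mathrm{dep}}}
\newcommand{\Ibroja}{I_{\mathrm{BROJA}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Unique Information as an Identification Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dependency decomposition, and the unique information $\Idep$ built on it,
are defined by entropy maximization and have lacked an operational meaning. We
supply one with a coding theorem. Several witnesses, each observing some of the
sources, must pick the target sequence out of a random lineup. Each scores the
candidates alone, and the scores are added. For every distribution on finite
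alphabets, sampled independently, and every family of witnesses, the highest
rate with vanishing error is the mutual information at one node of the
constraint lattice. The converse covers real scores assigned one candidate at a
time, bounded integer scores tailored to the whole lineup, and, for a binary
target, all real scores. As a consequence, $\Idep$ is exactly the rate gained by
adding a source when the scores must work whether the two sources are recorded
in the same trial or in separate trials. The same task extends the measure to
any number of sources as a monotone union information. Finally, we show that, up
to closure, monotonicity is the only constraint on the same-trial capacities.
This determines the atoms needed to decompose them.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

When several parts of a system carry information about a target, some of it can
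be collected by consulting the parts one at a time and pooling their evidence.
The rest appears only when the parts are examined together. The distinction
matters when reading out a neural population, fusing sensors, or combining
classifiers trained on different kinds of data.

The \emph{partial information decomposition} (PID)~\cite{WB} is the usual
language for such distinctions, and it has many competing
measures~\cite{Liardi}. James, Emenheiser, and Crutchfield~\cite{JEC} proposed
one, $\Idep$, that takes account of the joint statistics of the sources. It rests
on their \emph{dependency decomposition}, which evaluates an information measure
on the maximum entropy distribution for each set of marginal constraints.

They left three problems open. First, $\Idep$ has no known operational meaning.
On one simple example it returns a quarter of a bit, a value matching none of
the secret key rates they considered. Second, it does not determine a
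decomposition for more than two sources. Third, they expected that a lattice
other than the PID's would be needed, and that the dependency decomposition
would help to quantify it.

We address all three with one task: identifying the target by adding scores
assigned separately by different observers. Our main result,
Theorem~\ref{thm:capacity}, finds the capacity of this task for random lineups
and for three broad classes of scores. It requires finite alphabets and
independent samples, but places no condition on the support or on how the
observations overlap. Theorem~\ref{thm:unique} then identifies $\Idep$ as a
difference of capacities, and Theorem~\ref{thm:union} extends it to many sources.
Theorem~\ref{thm:types} finds the atoms into which the same-trial capacities
decompose.

Section~\ref{sec:background} recalls the definitions and earlier work, and
Section~\ref{sec:capacity} states the results. Section~\ref{sec:examples} applies
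them to standard examples. Section~\ref{sec:discussion} discusses their meaning
and their limits. Proofs are in the appendices and assume the method of
types~\cite{CT}.

\section{Background}
\label{sec:background}

Let $X=(X_0,\ldots,X_{d-1})$ be the sources and $Y$ the target, with joint
distribution $p$. Alphabets are finite and logarithms are binary. For a set $a$
of sources, $X_a$ is their joint variable. Bold letters denote sequences of
length $n$, and $p^n$ is the $n$-fold product of $p$.

\subsection{Constraint Lattice}

Given a family $\sigma$ of sets of variables, define:
\begin{align*}
  \Delta_p(\sigma) &= \{q : q(\gamma)=p(\gamma) \text{ for all } \gamma\in\sigma\}~,\\
  p_\sigma &= \arg\max\{H(q) : q\in\Delta_p(\sigma)\}~.
\end{align*}
Families are ordered by $\sigma\preceq\tau$ when every member of $\sigma$ lies in
a member of $\tau$. The antichains covering all variables form the
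\emph{constraint lattice}~\cite{Zwick,JEC}. A subscript $\sigma$ on an
information measure means that it is computed from $p_\sigma$.

\subsection{The Bivariate Case}

With two sources, two nodes matter. The node $X_0Y{:}X_1Y$ gives:
\begin{align*}
  p^{\perp}(x_0,x_1,y)=p(y)\,p(x_0|y)\,p(x_1|y)~.
\end{align*}
The node $\triangle=X_0X_1{:}X_0Y{:}X_1Y$ has no closed form in general. The
unique information of Ref.~\cite{JEC} is:
\begin{align}
  \Idep(X_0\to Y)=\min\bigl\{I_{p^\perp}(X:Y),\;I_{\triangle}(X:Y)\bigr\}-I(X_1:Y)~.
  \label{eq:idep}
\end{align}
The measure $\Ibroja$~\cite{BROJA,GK} instead minimizes $I_q(X:Y)$ over all
$q\in\Delta_p(X_0Y{:}X_1Y)$. Reference~\cite{JEC} calls
$I(X:Y)-I_\triangle(X:Y)$ the \emph{holistic synergy}. It equals the third-order
connected information~\cite{SSBB}. The remaining synergy is called
\emph{nonholistic}.

\subsection{Extant Interpretations}

An observer who sees all the sources can identify the target among about
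$2^{nI(X:Y)}$ random candidates~\cite{Willems}. Decoders restricted to a given
score are the subject of mismatched decoding. For a score that is a sum of
single-letter terms, Csisz\'ar and K\"orner~\cite{CK} and Hui~\cite{Hui} found an
achievable rate. Merhav, Kaplan, Lapidoth, and Shamai~\cite{MKLS} proved that
random codes do no better with that score. This is the closest earlier result,
and our direct part is a routine version of the same argument. Latham and
Nirenberg~\cite{LN} applied this theory to neural decoders that ignore
correlations. For general block scores, Somekh-Baruch~\cite{SB} gave a capacity
formula that is not single-letter.

What we add is a single-letter converse that holds for all scores in each of our
classes at once. The scores may be arbitrary functions of the whole block and, in
two of the classes, may be designed after the candidates are known.

Optimization under marginal constraints also gives the error exponent of
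zero-rate hypothesis testing~\cite{Han,SP}. There the restriction is on the
number of bits sent. Here there is no such limit: a real score can encode a
witness's entire observation.

The quantities that will appear as capacities have been studied before.
Globerson \emph{et al.}~\cite{GSVT} proposed minimizing mutual information under
marginal constraints. Ay, Polani, and Virgo~\cite{APV} singled out the same nodes
as their \emph{input lattice}. Reference~\cite{VRM} builds a bivariate PID on the
node $\triangle$.

\section{Identification Capacity}
\label{sec:capacity}

\subsection{Additive Evidence}

Let $\Omega$ be the joint alphabet of a set of variables. Call
$F:\Omega^n\to\mathbb{R}$ \emph{$\sigma$-additive} if
$F=\sum_{\gamma\in\sigma}f_\gamma$, where each $f_\gamma$ is an arbitrary real
function of the $n$ samples of the variables in $\gamma$.

Distributions with the same $\sigma$-marginals give such an $F$ the same mean.
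This does not by itself prevent $F$ from being almost always positive under one
and almost always negative under the other, since rare and very large values can
restore the mean. The next lemma rules this out for product distributions,
uniformly in $n$.

\begin{lemma}[Exchange]
\label{lem:exchange}
There is a finite $K=K(\Omega,\sigma)$ with the following property. Let
$\mu=\mu_1\times\cdots\times\mu_n$ and $\mu'=\mu'_1\times\cdots\times\mu'_n$,
where $\mu'_t\in\Delta_{\mu_t}(\sigma)$ for each $t$. Then every
$\sigma$-additive $F$ satisfies:
\begin{align*}
  \mu(F<0)+\mu'(F\ge0)\ \ge\ 1/K~.
\end{align*}
\end{lemma}

This already interprets the entropy at every node of the lattice.

\begin{theorem}
\label{thm:node}
Fix $p$, $\sigma$, and $0<\epsilon<1/K$. Let $N_n$ be the least size of a set
$\{F\ge0\}$ with $F$ $\sigma$-additive and $p^n(F\ge0)\ge1-\epsilon$. Then
$n^{-1}\log N_n\to H(p_\sigma)$.
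\end{theorem}

Without the restriction on $F$ the limit is $H(p)$. Thus $H(p_\sigma)-H(p)$ is
the uncertainty per sample that no sum of evidence from the sets in $\sigma$ can
remove.

\subsection{Quantifying Dependencies}

A \emph{panel} $\alpha$ is a nonempty family of sets of sources, called
\emph{witnesses}. Witnesses may overlap. Write $k=|\alpha|$.

A \emph{lineup} of rate $R$ consists of $M=\lceil2^{nR}\rceil$ candidates
$\bc_1,\ldots,\bc_M$, drawn independently from $p_Y^n$. A uniformly random index
$J$ is chosen, and $\bx$ is drawn from $p^n(\,\cdot\,|\bc_J)$. Witness $a$ sees
$\bx_a$ and the lineup, and gives candidate $j$ a real score $f_a(\bx_a,j)$. The
total score is:
\begin{align*}
  F(\bx,j)=\sum_{a\in\alpha}f_a(\bx_a,j)~.
\end{align*}
The panel succeeds if $J$ alone has the highest total. Otherwise it errs.

We consider three classes of scores:
\begin{itemize}
\item[\textbf{(C)}] The scores are arbitrary real numbers of the form
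  $f_a(\bx_a,\bc_j)$. \hfill\emph{(candidate-wise)}
\item[\textbf{(G)}] The scores lie in $\{0,\ldots,L\}$, for a fixed $L\ge1$, and
  may depend on the whole lineup. \hfill\emph{(graded)}
\item[\textbf{(U)}] The scores are arbitrary real numbers and may depend on the
  whole lineup. \hfill\emph{(unrestricted)}
\end{itemize}
Class \textbf{(G)} with $L=1$ includes witnesses who submit shortlists to be
intersected. Class \textbf{(U)} includes every way of training one classifier per
witness and adding their logits.

Associate with the panel the constraints and the value:
\begin{align}
  \sigma(\alpha)&=\{X\}\cup\{X_aY:a\in\alpha\}~,\nonumber\\
  C_\alpha(p)&=I_{\sigma(\alpha)}(X:Y)
     =\min_{q\in\Delta_p(\sigma(\alpha))}I_q(X:Y)~.
  \label{eq:C}
\end{align}
The two expressions agree because the constraints fix $H(X)$ and $H(Y)$.

\begin{theorem}
\label{thm:capacity}
Let $p$ be any distribution on finite alphabets and $\alpha$ any panel.
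\begin{enumerate}
\item[(a)] There are candidate-wise scores in $\{0,1\}$, depending on $p$ only
  through the marginals $p(X_aY)$, whose error probability tends to zero for
  every $R<C_\alpha(p)$.
\item[(b)] If $R>C_\alpha(p)$, there is a $c>0$ such that, for all large $n$,
  the error probability is at least:
  \begin{align*}
    \begin{cases}
      \kappa-2^{-cn} & \text{for all scores in \textbf{(C)},}\\
      1/(kL+1)-2^{-cn} & \text{for all scores in \textbf{(G)},}\\
      \kappa-2^{-cn} & \text{for all scores in \textbf{(U)}, if $Y$ is binary.}
    \end{cases}
  \end{align*}
  Here $\kappa>0$ depends only on the alphabets and on $\alpha$.
\end{enumerate}
\end{theorem}

From now on, \emph{capacity} means the supremum of rates with vanishing error, in
class \textbf{(C)}, in class \textbf{(G)}, or, for binary $Y$, in class
\textbf{(U)}. In each case it equals $C_\alpha(p)$. For a single witness $a$ it
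is $I(X_a:Y)$, since $q=p(x)p(y|x_a)$ attains the minimum in
Eq.~\eqref{eq:C}.

\subsection{Quantifying Unique Information}

Let $\mathcal{P}$ be a family of distributions sharing the marginals $p(X_aY)$.
Its capacity is the supremum of rates at which one sequence of scores has
vanishing error under every member of $\mathcal{P}$. The scores of
Theorem~\ref{thm:capacity}(a) serve all members at once, and part (b) applies to
each member. So the capacity of $\mathcal{P}$ is:
\begin{align}
  \inf_{p'\in\mathcal{P}}C_\alpha(p')~.
  \label{eq:compound}
\end{align}

Two sources can be recorded in the \emph{same trial}, which gives $p$. They can
also be recorded in \emph{separate trials}, as independent responses to the same
target sequence, which gives $p^\perp$.

\begin{theorem}
\label{thm:unique}
For two sources, the capacity gained by adding the witness $X_0$ to the witness
$X_1$ is:
\begin{enumerate}
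\item[(i)] $I_\triangle(X_0:Y|X_1)$, if they are recorded in the same trial;
\item[(ii)] $\Idep(X_0\to Y)$, if the scores must work both for the same trial
  and for separate trials;
\item[(iii)] $\Ibroja(X_0\to Y)$, if the scores must work for every coupling of
  the two source--target channels.
\end{enumerate}
\end{theorem}

Case (ii) makes sense for any panel. Given a partition $\pi$ of the witnesses,
run one trial for each block, independently given $Y$. Let $V_a$ be the copy of
$X_a$ seen by witness $a$, and let $p^\pi$ be the distribution of
$\bigl((V_a)_{a\in\alpha},Y\bigr)$. Write $C(p^\pi)$ for Eq.~\eqref{eq:C} with
each $V_a$ regarded as one source and one witness. Define:
\begin{align*}
  U(\alpha)=\min_\pi C(p^\pi)~.
\end{align*}

\begin{theorem}
\label{thm:union}
$U(\alpha)$ is the capacity of the panel when its scores must work for every
grouping of the witnesses into trials. Moreover:
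\begin{enumerate}
\item[(i)] $U(\{a\})=I(X_a:Y)$;
\item[(ii)] $\alpha\preceq\beta$ implies $U(\alpha)\le U(\beta)$;
\item[(iii)] $U(\alpha)\le C_\alpha(p)\le I(X:Y)$ and
  $U(\alpha)\le\sum_{a\in\alpha}I(X_a:Y)$;
\item[(iv)] if $Y=X$, then $U(\alpha)=H(X_{\cup\alpha})$;
\item[(v)] for two sources, $U(\{\{0\},\{1\}\})=I(X_1:Y)+\Idep(X_0\to Y)$.
\end{enumerate}
\end{theorem}

So $U$ is a union information~\cite{GK,Kolchinsky} that extends $\Idep$ to any
number of sources. A union information determines all PID atoms by M\"obius
inversion~\cite{GMW}, although the atoms need not be nonnegative.

\subsection{The Lattice of Types}

Panels, reduced to antichains, form a lattice under $\preceq$ whose bottom is
$\{\emptyset\}$. A \emph{type} is a nonempty upward-closed set $\cU$ of panels
that omits the bottom. It describes information available to exactly the panels
in $\cU$. Types form a lattice under union and intersection.

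\begin{theorem}
\label{thm:types}
Fix the number of sources and let $p$ range over all distributions on finite
alphabets. The closure of the set of functions $\alpha\mapsto C_\alpha(p)$ is the
set of all nondecreasing functions that vanish at the bottom. Consequently, every
$p$ has a representation:
\begin{align}
  C_\alpha(p)=\sum_{\cU\ni\alpha}w_{\cU}~,\qquad w_{\cU}\ge0~,
  \label{eq:types}
\end{align}
and no proper subfamily of the types suffices for all $p$.
\end{theorem}

The PID's atoms correspond to the types in which some one witness must contain a
qualified set of sources. The other types record information that several
witnesses obtain by adding their scores.

\section{Examples \& Comparisons}
\label{sec:examples}

Table~\ref{tab:examples} gives the capacities for four standard distributions.
The sources in \textsc{Xor}, \textsc{And}, and \textsc{Sum} are independent fair
bits. In \textsc{Pnt.\ Unq.}\ the target is a fair bit. One source, chosen at
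random, shows it, and the other is blank.

\begin{table}[h]
\begin{tabular}{lcccccc}
\toprule
 & $I(X:Y)$ & Same trial & Separate trials & Every coupling & One source & $\Idep$\\
\midrule
\textsc{Xor}        & 1     & 0     & 0     & 0     & 0     & 0\\
\textsc{And}        & 0.811 & 0.811 & 0.541 & 0.311 & 0.311 & 0.230\\
\textsc{Sum}        & 3/2   & 3/2   & 0.811 & 1/2   & 1/2   & 0.311\\
\textsc{Pnt.\ Unq.} & 1     & 1     & 3/4   & 1/2   & 1/2   & 1/4\\
\bottomrule
\end{tabular}
\caption{Identification capacities in bits per sample, from
Theorem~\ref{thm:unique} and the values in Ref.~\cite{JEC}. In the last three
rows the pairwise marginals determine the distribution.}
\label{tab:examples}
\end{table}

The last row explains the quarter bit. One witness sees half of the target's
bits. In the same trial the other sees exactly the missing half. In a separate
trial the other sees an independent half, so together they see three quarters.
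The guaranteed gain is one quarter.

For \textsc{Xor}, even two freely designed candidates cannot be told apart
reliably. The source distributions they induce have the same one-source
marginals, so Lemma~\ref{lem:exchange} keeps the average error at least $1/(2K)$
for every $n$. The obstacle is the addition of scores. If the witnesses reported
numbers encoding $\bx_0\oplus\bc_j$ and $\bx_1$, a test for equality would
identify the target.

\section{Discussion}
\label{sec:discussion}

\subsection{The Role of Source Statistics}

No witness need see all of $X$, yet $X$ is among the constraints in
$\sigma(\alpha)$. The reason is that true and false candidates are scored against
the same observation $\bx$. An impostor must imitate each source--target marginal
while leaving the sources as they are. This is why the joint source statistics
enter $\Idep$.

The minimum in Eq.~\eqref{eq:idep} is a worst case over two ways of running the
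experiment. The measure's kinks can arise where the worse of the two changes. The
disagreement between $\Idep$ and $\Ibroja$ then comes down to how many couplings
the scores must tolerate.

\subsection{Holistic versus Nonholistic Synergy}

For two sources there are five types: redundant, unique to either source,
available to the two witnesses together, and available only to a witness who sees
both sources. The last two are the nonholistic and holistic synergies of
Ref.~\cite{JEC}. Holistic synergy is the capacity lost by scoring the sources
separately. Nonholistic synergy is the further capacity lost by insuring against
separate trials.

Reference~\cite{JEC} asked whether \textsc{And} contains a three-way dependency.
In the present sense it does not: separate scores recover all of its information.
Its synergy measures how much of that recovery depends on a shared trial.

\subsection{Shortcomings}

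Theorem~\ref{thm:capacity} has three limitations. Above capacity we show that the
error stays away from zero, not that it tends to one. The lineup is random, and
designed codes are known to beat random ones in mismatched decoding~\cite{CN}.
And we do not settle class \textbf{(U)} for targets with three or more values.

The weights in Eq.~\eqref{eq:types} are generally not unique. For two sources,
$\Idep$ selects one choice. We do not propose a choice for more sources.

Finally, the monotonicity in Theorem~\ref{thm:union} concerns union information.
Reference~\cite{JEC} left open whether the redundancy induced by $\Idep$ is
monotone beyond two sources. Appendix~\ref{app:properties} shows that it is not.

\section{Conclusion}
\label{sec:conclusion}

For independent samples on finite alphabets, the dependency decomposition
describes what can be learned by adding separately gathered evidence. For random
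lineups and the classes of scores above, the nodes of its input lattice are
capacities, and $\Idep$ is a guaranteed gain in capacity. The task is defined for
any number of sources, and its same-trial capacities require a lattice of atoms
larger than the PID's. The most immediate open problem is class \textbf{(U)} for
larger target alphabets.

\appendix

\section{Exchanges}
\label{app:exchange}

The proof below lifts a finite exchange of outcomes to $n$ samples without
increasing its size. Finite exchanges of this kind are familiar as trades in
weighted voting~\cite{TZ} and as moves between contingency tables~\cite{DS}.

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
The pairs of distributions on $\Omega$ with equal $\sigma$-marginals form a
polytope defined by linear constraints with integer coefficients. It has finitely
many vertices $v$, all rational. Let $N$ be a common denominator.

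Represent the two distributions at vertex $v$ as the empirical distributions of
lists $\omega_{v,1},\ldots,\omega_{v,N}$ and
$\omega'_{v,1},\ldots,\omega'_{v,N}$. Their $\gamma$-marginals agree. So for each
$\gamma\in\sigma$ there is a permutation $\theta_{\gamma,v}\in S_N$ with:
\begin{align*}
  (\omega'_{v,i})_\gamma=(\omega_{v,\theta_{\gamma,v}(i)})_\gamma
  \qquad\text{for all } i~.
\end{align*}
Let $G=\prod_vS_N$ and $\theta_\gamma=(\theta_{\gamma,v})_v\in G$, and set
$K=|G|$. These depend only on $\Omega$ and $\sigma$.

Write each pair $(\mu_t,\mu'_t)$ as a convex combination of vertices. Draw a
vertex $v_t$ with those weights and a uniform index $i_t\in\{1,\ldots,N\}$, all
independently. For $g\in G$ define sequences $Z_g,Z'_g\in\Omega^n$ by:
\begin{align*}
  Z_{g,t}=\omega_{v_t,\,g_{v_t}(i_t)}~,\qquad
  Z'_{g,t}=\omega'_{v_t,\,g_{v_t}(i_t)}~.
\end{align*}
For each fixed $g$ we have $Z_g\sim\mu$ and $Z'_g\sim\mu'$. Also
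$(Z'_g)_\gamma=(Z_{\theta_\gamma g})_\gamma$ as whole sequences. Since
$g\mapsto\theta_\gamma g$ permutes $G$:
\begin{align*}
  \sum_gF(Z'_g)=\sum_\gamma\sum_gf_\gamma(Z_{\theta_\gamma g})=\sum_gF(Z_g)~.
\end{align*}
Hence it never happens that all $F(Z_g)\ge0$ and all $F(Z'_g)<0$. The union bound
gives $1\le K\mu(F<0)+K\mu'(F\ge0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:node}]
Let $f_\gamma=0$ if the empirical $\gamma$-marginal is within $n^{-1/3}$ of
$p(\gamma)$ in every entry, and let $f_\gamma=-1$ otherwise. Then
$p^n(F\ge0)\to1$. Every limit of empirical distributions from these sets lies in
$\Delta_p(\sigma)$. Counting sequences by empirical distribution gives
$N_n\le2^{nH(p_\sigma)+o(n)}$.

Conversely, if $p^n(F\ge0)\ge1-\epsilon$, Lemma~\ref{lem:exchange} gives
$p_\sigma^n(F\ge0)\ge1/K-\epsilon>0$. By the asymptotic equipartition property
for $p_\sigma$, the set has at least $2^{nH(p_\sigma)-o(n)}$ elements.
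\end{proof}

\section{The Capacity of a Panel}
\label{app:capacity}

This appendix proves Theorem~\ref{thm:capacity}.

\subsection*{Achievability}

Let witness $a$ give score $1$ if the empirical distribution of $(\bx_a,\bc_j)$
is within $n^{-1/3}$ of $p(X_aY)$ in every entry, and score $0$ otherwise. With
probability tending to one, the true candidate has total $k$ and the empirical
distribution of $\bx$ is within $n^{-1/3}$ of $p_X$.

Fix such an $\bx$. A false candidate is independent of $\bx$. It has a given
joint empirical distribution $q$ with $\bx$ with probability at most
$2^{-nI_q(X:Y)}$. If its total is $k$, then all $\sigma(\alpha)$-marginals of $q$
are within $n^{-1/3}$ of those of $p$. By compactness and continuity,
$I_q(X:Y)\ge C_\alpha(p)-o(1)$ uniformly over such $q$.

There are polynomially many $q$. So the probability that any false candidate has
total $k$ is at most $2^{n(R-C_\alpha(p))+o(n)}$, which proves (a).

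For the rest of the appendix let $q=p_{\sigma(\alpha)}$, and fix $R'$ with
$I_q(X:Y)<R'<R$. The constant $c>0$ may decrease from line to line.

\subsection*{Candidate-wise scores}

Write $F(\bx,\by)=\sum_af_a(\bx_a,\by)$ and define:
\begin{align*}
  A=\Bigl\{(\bx,\by):\ p_Y^n\{\by':F(\bx,\by')\ge F(\bx,\by)\}
     \le\frac{n}{M-1}\Bigr\}~.
\end{align*}
For each $\bx$, the section of $A$ is an upper level set of $F(\bx,\cdot)$. So
$A=\{F(\bx,\by)-t(\bx)\ge0\}$ for some real function $t$, and $F-t$ is
$\sigma(\alpha)$-additive. Applying the definition to the lowest-scoring point of
a nonempty section shows that every section has $p_Y^n$-probability at most
$n/(M-1)$.

The marginals of $q$ on $X$ and $Y$ are $p_X$ and $p_Y$. Therefore:
\begin{align*}
  q^n(A)\le q^n\Bigl(\log\frac{q^n}{p_X^np_Y^n}>nR'\Bigr)+\frac{n2^{nR'}}{M-1}
  \le2^{-cn}~,
\end{align*}
by Hoeffding's inequality. Lemma~\ref{lem:exchange} now gives
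$p^n(A^c)\ge1/K-2^{-cn}$.

If the true pair lies outside $A$, each of the $M-1$ false candidates
independently ties or beats it with probability more than $n/(M-1)$. An error
then occurs with probability at least $1-e^{-n}$. This proves the bound for
\textbf{(C)}.

\subsection*{Impostors within the lineup}

When the scores depend on the lineup, we must compare the true candidate with
others that are actually present. We use the soft covering
lemma~\cite{Wyner,HV} in the following form.

\begin{lemma}
\label{lem:cover}
Let $s$ be a distribution of a finite pair $(Z,Y)$ with $I_s(Z:Y)<R'<R$, and put
$w(\mathbf{z},\by)=s^n(\by|\mathbf{z})/s_Y^n(\by)$. Draw $\mathbf{z}\sim s_Z^n$
and $\by_1,\ldots,\by_{M-1}\sim s_Y^n$ independently. Then, for large $n$:
\begin{align*}
  \E\Bigl|\frac1M\sum_iw(\mathbf{z},\by_i)-1\Bigr|\le2^{-cn}~.
\end{align*}
\end{lemma}

\begin{proof}
Given $\mathbf{z}$, each term has mean one. Split $w$ according to whether
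$w\le T=2^{nR'}$. The small part has conditional variance at most $T$. The large
part has mean $s^n(w>T)$. So the expectation is at most
$\sqrt{T/M}+2s^n(w>T)+1/M$. The middle term is exponentially small by Hoeffding's
inequality.
\end{proof}

Define $r(x,y,y')=p(x,y)\,q(y'|x)$. Under $r$, the variables $Y$ and $Y'$ are
independent given $X$, and $(X_a,Y)$ has the same distribution as $(X_a,Y')$. The
key inequality is:
\begin{align}
  I_r(Y:X_aY')&=I_r(Y:X_a)+I_r(Y:Y'|X_a)\nonumber\\
   &\le I_r(Y':X_a)+I_r(X:Y'|X_a)\nonumber\\
   &=I_q(X:Y)~.
  \label{eq:key}
\end{align}

For a fixed lineup, the distribution of the observation and the true index is
$P(\bx,j)=p^n(\bx|\bc_j)/M$. Define a nonnegative measure on an observation, a
true index $j$, and an impostor $j'\ne j$ by:
\begin{align*}
  \nu(\bx,j,j')=\frac{r^n(\bx,\bc_j,\bc_{j'})}{M^2\,p_Y^n(\bc_j)\,p_Y^n(\bc_{j'})}~.
\end{align*}
Its marginal $\nu_0$ on $(\bx,j)$ and its marginals $\nu_a$ on $(\bx_a,j')$ are:
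\begin{align*}
  \nu_0(\bx,j)&=P(\bx,j)\;\frac1M\sum_{j'\ne j}
      \frac{q^n(\bc_{j'}|\bx)}{p_Y^n(\bc_{j'})}~,\\
  \nu_a(\bx_a,j')&=P(\bx_a,j')\;\frac1M\sum_{j\ne j'}
      \frac{r^n(\bc_j|\bx_a,\bc_{j'})}{p_Y^n(\bc_j)}~.
\end{align*}
Let $\eta$ be the sum of the $\ell^1$ distances between these $k+1$ measures and
the corresponding marginals of $P$.

Average over lineups. Lemma~\ref{lem:cover} applies to the first line with $Z=X$
and $s=q$. It applies to the second with $Z=(X_a,Y')$, by Eq.~\eqref{eq:key}. In
each case the candidates being summed over are independent of $\mathbf{z}$.
Hence:
\begin{align}
  \E\,\eta\le2^{-cn}~.
  \label{eq:eta}
\end{align}
In words, each witness finds the impostor almost indistinguishable from the true
candidate, even knowing the lineup.

Now fix the lineup and the scores. Let $\cE$ be the set of pairs $(\bx,j)$ for
which $j$ does not alone have the highest total, and let $\epsilon=P(\cE)$. The
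total mass $|\nu|$ is at least $1-\eta$, and $\nu_0(\cE)\le\epsilon+\eta$.

\subsection*{Graded scores}

Consider:
\begin{align*}
  S=\sum_{\bx,\,j\ne j'}\nu(\bx,j,j')\bigl[F(\bx,j)-F(\bx,j')\bigr]~.
\end{align*}
The marginals of $\nu$ on $(\bx_a,j)$ and on $(\bx_a,j')$ differ by at most
$\eta$ in $\ell^1$. So each witness contributes at most $L\eta$, and
$S\le kL\eta$.

On the other hand, the bracket is at least $1$ when $(\bx,j)\notin\cE$, and it is
always at least $-kL$. Thus:
\begin{align*}
  S\ge(1-\eta)-(kL+1)(\epsilon+\eta)~.
\end{align*}
Together these give $\epsilon\ge1/(kL+1)-2\eta$. Equation~\eqref{eq:eta} proves
the bound for \textbf{(G)}.

\subsection*{Unrestricted scores}

Let $Y$ be binary. For each $x_a$, the $2\times2$ matrix $r(x_a,\cdot,\cdot)$ has
the same row sums as column sums, so it is symmetric. It follows that $r(y,y')$
is symmetric. It also follows that $r(x|y,y')$ and $r(x|y',y)$ have the same
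marginal on each $X_a$ whenever $r(y,y')>0$.

In particular, the weights $m_{jj'}=\sum_{\bx}\nu(\bx,j,j')$ are symmetric. Fix
$j\ne j'$ with $m_{jj'}>0$, and set:
\begin{align*}
  \mu=r^n(\,\cdot\,|\bc_j,\bc_{j'})~,\qquad
  \mu'=r^n(\,\cdot\,|\bc_{j'},\bc_j)~,\qquad
  D(\bx)=F(\bx,j)-F(\bx,j')~.
\end{align*}
The function $D$ is $\alpha$-additive. The distributions $\mu$ and $\mu'$ are
products whose factors have equal $\alpha$-marginals. Lemma~\ref{lem:exchange},
with constant $K'$ for the source alphabet and $\alpha$, gives:
\begin{align*}
  \mu(D<0)+\mu'(D\ge0)\ge1/K'~.
\end{align*}
If $D<0$ then $(\bx,j)\in\cE$, and if $D\ge0$ then $(\bx,j')\in\cE$. Multiply by
$m_{jj'}=m_{j'j}$ and sum over ordered pairs to obtain
$2\nu_0(\cE)\ge|\nu|/K'$. Hence $\epsilon\ge1/(2K')-2\eta$.

Equation~\eqref{eq:eta} proves the bound for \textbf{(U)}. We may take
$\kappa=\min\{1/K,\,1/(2K')\}$. \qed

\section{Unique and Union Information}
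\label{app:properties}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
In all three cases the witness $X_1$ alone has capacity $I(X_1:Y)$. For the two
witnesses, $\sigma(\alpha)=\triangle$, which gives (i).

The distribution $p^\perp$ maximizes entropy given its $X_0Y$ and $X_1Y$
marginals. It therefore also maximizes entropy given all three of its pairwise
marginals. So $C_\alpha(p^\perp)=I_{p^\perp}(X:Y)$, and Eqs.~\eqref{eq:idep}
and~\eqref{eq:compound} give (ii).

For (iii), take $\mathcal{P}=\Delta_p(X_0Y{:}X_1Y)$. The sets
$\Delta_{p'}(\triangle)$ with $p'\in\mathcal{P}$ partition $\mathcal{P}$. So
Eq.~\eqref{eq:compound} equals $\min_{q\in\mathcal{P}}I_q(X:Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:union}]
All $p^\pi$ share the marginals $(V_a,Y)$, so Eq.~\eqref{eq:compound} gives the
first claim. Property (i) is the single-witness capacity, and (v) is
Theorem~\ref{thm:unique}(ii).

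For (ii), choose for each $a\in\alpha$ some $b(a)\in\beta$ containing it. Given a
partition $\pi$ of $\beta$, let $\pi'$ group $a$ with $a'$ when $b(a)$ and
$b(a')$ lie in one block of $\pi$. Take a minimizer for $C(p^\pi)$, and define
$V_a$ by restricting $V_{b(a)}$ to the sources in $a$. The result meets the
constraints for $C(p^{\pi'})$. Data processing gives $C(p^{\pi'})\le C(p^\pi)$.
Now minimize over $\pi$.

For (iii), the same restriction argument, applied to a minimizer in
Eq.~\eqref{eq:C}, bounds $C(p^\pi)$ by $C_\alpha(p)$ for the one-block partition.
Taking $q=p$ gives $C_\alpha(p)\le I(X:Y)$. For the partition into singletons,
the $V_a$ are independent given $Y$, so
$C(p^\pi)\le I(V:Y)\le\sum_aI(V_a:Y)$.

For (iv), each $V_a$ is a function of $Y$, and the constraints preserve this.
Every feasible distribution thus has $I(V:Y)=H(X_{\cup\alpha})$.
\end{proof}

\subsection*{Redundancy is not monotone}

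Let $Y$ be uniform on $\{\pm1\}$. Let $N_0$ and $N_1$ be signs with mean
$\rho\in(0,1)$, independent of each other and of $Y$. Set:
\begin{align*}
  X_1=YN_1~,\qquad X_0=X_1N_0~,\qquad X_2=N_0N_1~.
\end{align*}
Since $X_0$ and $Y$ are independent given $X_1$, the distribution of
$(X_0,X_1,Y)$ maximizes entropy given its pairwise marginals. So $X_0$ has no
unique information relative to $X_1$.

Now replace $X_1$ by the pair $X_1X_2$. The first alternative in
Eq.~\eqref{eq:idep} gives a positive value, because $X_1X_2$ does not determine
$Y$ and $\E[X_0Y]=\rho^2\ne0$. The second gives zero only if the Markov chain
$X_0-X_1X_2-Y$ built from $p$'s marginals reproduces $\E[X_0Y]$. That chain
gives:
\begin{align*}
  \E\bigl[\E(N_0|X_2)\,\E(N_1|X_2)\bigr]=\frac{2\rho^2}{1+\rho^2}\ne\rho^2~.
\end{align*}
So $X_0$ now has positive unique information. The redundancy
$I(X_0:Y)-\Idep(X_0\to Y)$ has decreased although the second source was enlarged.

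\section{Realizing Every Type}
\label{app:types}

We prove Theorem~\ref{thm:types}. Secret sharing was connected to the PID by
Rauh~\cite{Rauh}. We combine sharing over the integers, which a panel can undo,
with sharing modulo an integer, which requires a single witness to hold every
share.

\subsection*{Reduction to one type}

Enlarging a panel adds constraints, so $C_\alpha$ is nondecreasing. It vanishes
at the bottom. Every nondecreasing function vanishing at the bottom is a
nonnegative combination of the indicators of its upper level sets, and these sets
are types.

Next, $C_\alpha$ is additive over independent systems. Indeed, the product of the
two entropy maximizers is feasible, and subadditivity of entropy shows that it is
optimal. It therefore suffices to approximate $\lambda\mathbf{1}_{\cU}$ for each
type $\cU$ and each $\lambda\in(0,1]$.

\subsection*{Construction}

Let $Y\in\{0,1\}$ have entropy $\lambda$, and fix a large integer $T$. For each
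antichain $\alpha=\{a_1,\ldots,a_k\}\in\cU$, do the following with fresh
randomness:
\begin{enumerate}
\item Draw $S^\alpha_1,\ldots,S^\alpha_{k-1}$ independently and uniformly from
  $\{1,\ldots,T\}$, and put $S^\alpha_k=Y-\sum_{i<k}S^\alpha_i$.
\item Split each $S^\alpha_i$ into $|a_i|$ residues modulo $Q$, uniform subject
  to summing to $S^\alpha_i$. Give one residue to each source in $a_i$.
\end{enumerate}
Here $Q$ is large enough that each $S^\alpha_i$ is determined by its residue. The
sets $a_i$ are nonempty because $\alpha$ is not the bottom.

\subsection*{Panels in the type}

Let $\beta\in\cU$. Each $S^\beta_i$ is a function of one witness's observation.
Expanding $(Y-\sum_iS^\beta_i)^2$ gives a function of $X$ plus functions of the
pairs $(X_b,Y)$ with $b\in\beta$. Its mean is thus zero throughout
$\Delta_p(\sigma(\beta))$. So $Y$ is a function of $X$ under every feasible
distribution, and $C_\beta(p)=\lambda$.

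\subsection*{Panels outside the type}

Let $\beta\notin\cU$. Each $\alpha\in\cU$ then has a member $a_i$ contained in no
witness of $\beta$. Choose one and call its $S^\alpha_i$ \emph{hidden}. Let $W$
collect all the other integers $S^\alpha_j$, over all $\alpha\in\cU$.

Draw $Y^*$ as an independent copy of $Y$ given $W$. Reset the hidden integers so
that each sum equals $Y^*$, and then draw the residues as before. The sources
keep their joint distribution, because $(W,Y^*)$ is distributed as $(W,Y)$.

Each witness $b\in\beta$ misses at least one residue of every hidden integer. The
residues it does see of those integers are uniform and independent of $(W,Y)$ and
of all the other residues it sees. So $(X_b,Y)$ also keeps its distribution. The
new distribution is feasible, and under it $X$ and $Y$ are independent given $W$.
Hence $C_\beta(p)\le I(W:Y)$.

The parts of $W$ from different $\alpha$ are independent given $Y$. Each part
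either is independent of $Y$ or reveals only $Y-S$, where $S$ is uniform on
$\{1,\ldots,T\}$ and independent of $Y$. Observing $Y-S$ leaves the distribution
of $Y$ unchanged except at the two extreme values, whose total probability is
$1/T$. Therefore $I(W:Y)\le|\cU|/T$, which tends to zero as $T\to\infty$.

\subsection*{No type can be omitted}

A finite family of types generates a closed cone. If it represents every $p$,
that cone contains each $\mathbf{1}_{\cU}$, say
$\mathbf{1}_{\cU}=\sum_{\mathcal{V}}w_{\mathcal{V}}\mathbf{1}_{\mathcal{V}}$.
Every type contains the top panel, so the weights sum to one. Evaluating outside
and inside $\cU$ then forces $\mathcal{V}=\cU$ whenever $w_{\mathcal{V}}>0$. \qed

\end{document}
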